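\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defi}{Definition}
\newtheorem{asm}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\mmse}{\mathsf{mmse}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}

\begin{document}
\title{Mismatched Data Detection and Decoupling for\\ Arbitrary Codebooks in Real Gaussian MIMO Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study data detection in multiple-input multiple-output (MIMO) systems with $n$ transmit antennas and a real i.i.d.\ Gaussian channel matrix, with system ratio and noise variance bounded away from zero and infinity. The transmit vector may have any distribution that obeys a peak energy constraint; in particular, it may come from any codebook. We prove that the mutual information is determined, up to $O(n^{5/6}\log n)$, by the behavior of the individual codewords on additive white Gaussian noise (AWGN) channels. This extends the replica formula of Tanaka and of Guo and Verd\'u to inputs with no independence or ergodicity. We also construct a mismatched prior, with one parameter tuned from the data, whose maximum a posteriori (MAP) detector reproduces the posterior mean under the true prior. Averaged over the number of receive antennas, the mean squared distance per symbol is $O(n^{-1/9}\log n)$. For binary codes, the detector therefore attains the individually-optimal bit error rate asymptotically, for all but a vanishing fraction of antenna numbers. All constants are independent of the input distribution. The detector is defined by a generally nonconvex program, and we make no claim about its complexity.
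\end{abstract}

\section{Introduction}

Consider the recovery of a data vector $s\in\R^n$ from
\begin{equation}\label{eq:model}
y=Hs+w,
\end{equation}
where the channel matrix $H\in\R^{m\times n}$ is known and $w\sim\N(0,N_0I_m)$. The mean-square error (MSE) is minimized by the posterior mean $\bar s=\E[s\,|\,y,H]$. For symbols in $\{\pm1\}$, the bit error rate is minimized by the individually-optimal (IO) detector $\mathrm{sign}(\bar s)$.

Jeon, Maleki, and Studer \cite{JMS} proposed to approach IO performance with a deliberately mismatched prior and a tuned variance parameter. Their algorithm, M-LAMA, is an instance of approximate message passing (AMP). With a uniform prior on a hypercube and vanishing variance parameter, it performs like box-constrained least squares. They ask for a theory in finite dimensions, and for a better understanding of the link between mismatched detection and optimization.

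Their analysis rests on decoupling: for i.i.d.\ symbols and large i.i.d.\ Gaussian $H$, the MIMO channel acts like an AWGN channel with a larger noise variance. Transmit vectors in practice are coded, so their entries are dependent. This raises two questions. Does decoupling hold for every code? And does every code have a mismatched prior under which regularized least squares loses nothing against the posterior mean? We answer both questions in finite dimensions.

\subsection{Contributions}
The following results hold for a real i.i.d.\ Gaussian channel, bounded system ratio and noise level, and every input distribution with $\|s\|^2\le n$ (Assumption~\ref{asm}).
\begin{itemize}
\item We prove a formula for $I(s;y|H)$ in terms of AWGN channels, with error $O(n^{5/6}\log n)$ (Theorem~\ref{thm:mi}). The effective noise variance is chosen separately for each codeword. The formula with one common variance is false in this generality.
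\item We define a self-tuned mismatched MAP detector whose output is close to $\bar s$, except where the minimum MSE drops abruptly with the number of receive antennas (Theorem~\ref{thm:det}). Such antenna numbers form a vanishing fraction (Corollary~\ref{cor:avg}). No condition on the fixed points of AMP is needed.
\item We show that the minimum of the mismatched cost function equals the negative log-evidence under the true prior, up to $O(n^{2/3}\log n)$ in expectation (Theorem~\ref{thm:ev}).
\item For code sequences whose AWGN information density converges, we obtain the limiting minimum MSE when the replica potential has a unique minimizer (Corollary~\ref{cor:lim}). This gives a decoding threshold for each such sequence.
\end{itemize}

\subsection{Related Work}
For i.i.d.\ inputs, the mutual information was predicted in \cite{Tanaka,GV}. An upper bound was proved in \cite{KM}, and the formula was established in \cite{RP,BKMMZ}. Reeves \cite{Reeves} proposed the corresponding formula for dependent inputs. It is known for structured priors such as random multi-layer networks \cite{CX}. Coded systems have been analyzed through AMP under regularity assumptions on the decoder \cite{LLMP}. We are not aware of an earlier formula that holds for all inputs.

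Our mismatched prior is due to Gribonval \cite{Grib}, who showed that an AWGN posterior mean is a MAP estimate for another prior. Advani and Ganguli \cite{AG} used it to match Bayes-optimal AMP for log-concave product priors. Beyond that class, convex penalties are in general suboptimal \cite{CM,TYR}. Separable nonconvex penalties are analyzed in \cite{VDRGK} under additional stability conditions. Our cost function is a form of the Thouless--Anderson--Palmer (TAP) free energy. For product priors, \cite{CFLM} proves that this free energy has a Bayes-optimal \emph{local} minimizer, and treats the global minimizer in convex regimes. The spherical prior is studied in \cite{QS,LY}. Our results concern global minimizers and arbitrary priors.

The proofs borrow several ideas. We apply Gordon's comparison \cite{Gordon} to exponential moments, as in \cite{Stojnic}. The quantity that we compare is a Wills functional, which Mourtada \cite{Mourtada} identified with a normalizing constant from universal coding. The use of many nearly orthogonal replicas comes from Subag \cite{Subag}, and the control of the posterior covariance by adding measurements comes from \cite{RP}. We do not use a replica formula or state evolution as an input.

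\subsection{Notation}
Logarithms are natural. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $\KL$ for relative entropy, and $\Ent$ for the entropy of a discrete random variable. For a law $\pi$ on $\R^n$, $\Var(\pi)$ is the trace of its covariance. We set $D(\kappa)=\kappa-1-\log\kappa\ge0$. Concavity of the logarithm gives, for $u\ge0$ and $\tau>0$,
\begin{equation}\label{eq:tangent}
\log(1+u/N_0)\le u/\tau+D(N_0/\tau),\quad\text{with equality at }\tau=N_0+u.
\end{equation}

\section{Mismatched Priors for Arbitrary Inputs}

\subsection{System Model}
\begin{asm}\label{asm}
In \eqref{eq:model}, $H$, $s$, and $w$ are independent, and $H$ has i.i.d.\ $\N(0,1/m)$ entries. The law $P$ of $s$ is any probability measure on the ball $\{a\in\R^n:\|a\|^2\le n\}$. The system ratio $\beta=n/m$ and the noise variance $N_0$ lie in $[1/K,K]$.
\end{asm}
This assumption is in force throughout. The letter $C$ denotes constants that depend only on $K$, and $n$ is larger than such a constant. The model includes real symbols sent over a complex i.i.d.\ Gaussian channel, by stacking real and imaginary parts.

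Extend \eqref{eq:model} by further independent rows with the same law. Let $\mmse(j)$ be the minimum of $\E\|s-\hat s\|^2$ over estimators $\hat s$ that use the first $j$ rows and their outputs. Up to scaling, these rows form the system with $j$ receive antennas at the same signal-to-noise ratio (SNR) $\beta/N_0$. The function $\mmse$ is nonincreasing and takes values in $[0,n]$.

The negative log-evidence is
\[
L=-\log\int e^{-\|y-Ha\|^2/(2N_0)}P(\dd a).
\]
Given $H$, the density of $y$ is $(2\pi N_0)^{-m/2}e^{-L}$. Hence, for every measurable $\phi\ge0$,
\begin{equation}\label{eq:com}
\E L=I(s;y|H)+\frac m2,\qquad
\E\big[e^{L}\phi(y,H)\big]=(2\pi N_0)^{-m/2}\,\E\!\int_{\R^m}\phi(v,H)\,\dd v.
\end{equation}

\subsection{The Mismatched Prior}
For $\tau>0$, let $Z_\tau(r)=\int e^{-\|r-a\|^2/(2\tau)}P(\dd a)$. Let $\mathsf F(r,\tau)$ be the posterior mean of $s$ given that the AWGN output $s+\sqrt\tau z$, with $z\sim\N(0,I_n)$, equals $r$.

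\begin{defi}
The mismatched prior with variance parameter $\tau$ has weight $e^{-\rho_\tau(x)}$, where
\[
\rho_\tau(x)=\sup_{r\in\R^n}\Big\{-\log Z_\tau(r)-\frac{\|r-x\|^2}{2\tau}\Big\}.
\]
\end{defi}

The next lemma, proved in Appendix~\ref{app:rho}, collects the properties that we need.

\begin{lem}\label{lem:rho}
The function $\rho_\tau$ is nonnegative, lower semicontinuous, and infinite for $\|x\|^2>n$. Every law $\pi$ with mean $x$ satisfies
\begin{equation}\label{eq:var}
\rho_\tau(x)\le\KL(\pi\|P)+\frac{\Var(\pi)}{2\tau}.
\end{equation}
The minimum of $\|r-x\|^2/(2\tau)+\rho_\tau(x)$ over $x$ equals $-\log Z_\tau(r)$ and is attained at $x=\mathsf F(r,\tau)$.
\end{lem}

For uncoded BPSK, the mismatched prior lives on the hypercube $[-1,1]^n$, where
\[
\rho_\tau(x)=\sum_{i=1}^n\Big[\log2-h_{\mathrm b}\Big(\frac{1+x_i}2\Big)+\frac{1-x_i^2}{2\tau}\Big]
\]
and $h_{\mathrm b}$ is the binary entropy. It has the same support as the hypercube prior of \cite{JMS}, but it is not uniform. For a code, it lives on the convex hull of the codebook.

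\subsection{Tuning of the Variance Parameter}
\begin{defi}\label{def:det}
Let $\T=\{N_0+j/m:j=0,\dots,n\}$, and define
\[
J(x,\tau)=\frac{\|y-Hx\|^2}{2N_0}+\rho_\tau(x)+\frac m2D\Big(\frac{N_0}\tau\Big).
\]
The self-tuned mismatched detector $(\hat x,\hat\tau)$ is any measurable minimizer of $J(x,\tau)-\gamma\tau$ over $x\in\R^n$ and $\tau\in\T$, where $\gamma=n^{7/9}$.
\end{defi}

A minimizer exists by Lemma~\ref{lem:rho}. For fixed $\tau$, minimizing $J$ is MAP detection under the mismatched prior. The last term of $J$ plays the role of the tuning stage, and the small term $-\gamma\tau$ resolves near-ties in favor of the larger variance.

The program is linked to message passing as follows. A fixed point of AMP with denoiser $\mathsf F(\cdot,\tau)$ and Onsager coefficient $1-N_0/\tau$ satisfies
\[
x=\mathsf F\big(x+(\tau/N_0)H^{\mathsf T}(y-Hx),\tau\big).
\]
By Lemma~\ref{lem:rho}, such a point is stationary for $J(\cdot,\tau)$. We analyze the global minimizer, which AMP need not find.

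\section{Mismatched Data Detection in Finite Dimensions}

\subsection{A Comparison With the AWGN Channel}
For $f:\R^n\to(-\infty,\infty]$, $\lambda>0$, and $g\sim\N(0,I_n)$, define the Wills functional
\begin{equation}\label{eq:W}
W_\lambda(f)=\Big(\frac\lambda{2\pi}\Big)^{n/2}\!\int\sup_xe^{-\lambda\|r-x\|^2/2-f(x)}\,\dd r
=\E\sup_xe^{\sqrt\lambda\,g^{\mathsf T}x-\lambda\|x\|^2/2-f(x)}.
\end{equation}
It is invariant under translations of $f$. Lemma~\ref{lem:rho} gives $W_{1/\tau}(\rho_\tau)=1$. The following lemma bounds the same integral for a MIMO channel, without any convexity. Its proof is in Appendix~\ref{app:cmp}.

\begin{lem}\label{lem:cmp}
Let $A\in\R^{k\times n}$ have i.i.d.\ $\N(0,1/m)$ entries. For all $N_0,\tau>0$, $\theta,t\ge0$, $c\in\R^n$, and $f:\R^n\to(-\infty,\infty]$,
\begin{multline*}
(2\pi N_0)^{-k/2}\,\E\int_{\R^k}e^{-\theta\|v-Ac\|^2/2}\sup_{\|x-c\|^2\ge mt}e^{-\|v-Ax\|^2/(2N_0)-f(x)}\,\dd v\\
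\le\sqrt2\,\exp\Big\{\frac k2\Big[D\Big(\frac{N_0}\tau\Big)-\theta(t+\tau)+\theta^2(t+\tau)^2\Big]\Big\}\,W_{k/(m\tau)}(f).
\end{multline*}
\end{lem}

With $\theta=t=0$, the lemma shows that no $x$ has a cost much below $L$. With $\theta>0$, it will show that points far from a reference estimate $c$ cost more.

\subsection{The Cost Function and the Evidence}
We next need a point whose cost is close to $L$. We obtain it by quantizing the posterior mean of a receiver with a few extra antennas; see Appendix~\ref{app:exist}.

\begin{lem}\label{lem:exist}
Let $\ell=\lceil n^{2/3}\rceil$. There is a random pair $(x^\circ,\tau^\circ)\in\R^n\times\T$, which may depend on the extra rows, such that
\begin{gather}
\E[J(x^\circ,\tau^\circ)-L]\le Cn^{2/3}\log n,\label{eq:ex1}\\
\mmse(m+\ell)\le m(\E\tau^\circ-N_0)\le\mmse(m)+2.\label{eq:ex2}
\end{gather}
\end{lem}

\begin{thm}\label{thm:ev}
Under Assumption~\ref{asm}, every $\tau>0$ satisfies $\E\exp\{L-\min_xJ(x,\tau)\}\le\sqrt2$. Moreover,
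\[
\E\Big|\min_{x,\,\tau\in\T}J(x,\tau)-L\Big|\le Cn^{2/3}\log n.
\]
\end{thm}
\begin{proof}
For the first claim, combine \eqref{eq:com} with Lemma~\ref{lem:cmp} for $k=m$, $\theta=t=0$, and $f=\rho_\tau$. Now let $X=\min_{x,\tau\in\T}J-L$. Then $\E e^{-X}\le\sqrt2(n+1)$, so Jensen's inequality gives $\E\max\{-X,0\}\le\E\log(1+e^{-X})\le C\log n$. Lemma~\ref{lem:exist} bounds $\E X$ from above.
\end{proof}

\subsection{Optimality of the Mismatched Detector}
The following theorem locates the minimizer. It is proved in Appendix~\ref{app:det}.

\begin{thm}\label{thm:det}
Let Assumption~\ref{asm} hold and let $k=\lceil n^{8/9}\rceil$. The detector of Definition~\ref{def:det} satisfies
\[
\E\|\hat x-\bar s\|^2\le4\big[\mmse(m-k)-\mmse(m+k)\big]+Cn^{8/9}\log n.
\]
\end{thm}

The left-hand side is exactly the excess MSE of $\hat x$, because $\E\|\hat x-s\|^2=\mmse(m)+\E\|\hat x-\bar s\|^2$. The bracket is of order $n$ only near a phase transition, and monotonicity leaves little room for these.

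\begin{cor}\label{cor:avg}
Fix the SNR and $0<\beta_0<\beta_1$. For every $P$ supported on $\{\|a\|^2\le n\}$, the average of $\E\|\hat x-\bar s\|^2/n$ over the integers $m\in[n/\beta_1,n/\beta_0]$ is $O(n^{-1/9}\log n)$, uniformly in $P$. If $P$ is supported on $\{\pm1\}^n$, then for each $m$ the bit error rate of $\mathrm{sign}(\hat x)$ exceeds that of the IO detector by at most $(\E\|\hat x-\bar s\|^2/n)^{1/2}$.
\end{cor}
\begin{proof}
The brackets in Theorem~\ref{thm:det} telescope to at most $2kn$, and the number of terms is of order $n$. Given $(y,H)$, the excess error probability for bit $i$ is $|\bar s_i|$ if the two decisions differ, and zero otherwise. In both cases it is at most $|\hat x_i-\bar s_i|$. Apply the Cauchy--Schwarz inequality.
\end{proof}

\section{Decoupling for Arbitrary Codebooks}

\subsection{Mutual Information}
For a transmit vector $a$, define its AWGN information curve
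\[
i_a(\tau)=\KL\big(\N(a,\tau I_n)\,\big\|\,P*\N(0,\tau I_n)\big).
\]
Its average $\E\,i_s(\tau)$ is the mutual information of the AWGN channel with noise variance $\tau$ and input $P$. The curve is nonincreasing by data processing, and $0\le i_a(\tau)\le2n/\tau$ for $\|a\|^2\le n$ by convexity of $\KL$. The proof of the following theorem is in Appendix~\ref{app:mi}.

\begin{thm}\label{thm:mi}
Let Assumption~\ref{asm} hold, and let
\[
\Phi_a=\inf_{\tau>0}\Big\{i_a(\tau)+\frac m2D\Big(\frac{N_0}\tau\Big)\Big\}.
\]
Then
\[
-Cn^{5/6}\log n\le I(s;y|H)-\E\,\Phi_s\le C\sqrt n.
\]
\end{thm}

Thus two codes with the same distribution of AWGN information curves have the same MIMO mutual information, up to the stated error.

The expectation cannot be moved inside the infimum. Let $P$ give mass $1/2$ to the origin and spread the rest uniformly over $\{\pm1\}^n$. Write $I_{\mathrm b}(\tau)$ for the scalar BPSK mutual information and $B(\tau)=\frac m2D(N_0/\tau)$. Then
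\[
\E\Phi_s\le\tfrac12\inf_\tau\{nI_{\mathrm b}+B\}+\log2,\qquad
\inf_\tau\{\E i_s+B\}\ge\inf_\tau\{\tfrac12nI_{\mathrm b}+B\}.
\]
For fixed $\beta$ and $N_0$, the last infimum is attained at a fixed $\tau>N_0$. There $B$ is of order $n$, and $\frac12nI_{\mathrm b}+B=\frac12(nI_{\mathrm b}+B)+\frac12B$. The two expressions therefore differ by order $n$.

\subsection{Fixed-Point Analysis}
When most codewords share one curve, a single effective noise variance emerges. The next result is proved in Appendix~\ref{app:lim}.

\begin{cor}\label{cor:lim}
Consider systems under Assumption~\ref{asm} with $n\to\infty$, whose system ratios and noise variances converge to $\beta$ and $N_0$. Suppose that $i_s(\tau)/n\to i(\tau)$ in probability for each $\tau>0$, where $i$ is deterministic and continuous. Let
\[
\mathcal I(\tau)=i(\tau)+\frac1{2\beta}D\Big(\frac{N_0}\tau\Big).
\]
Then $I(s;y|H)/n\to\min_\tau\mathcal I(\tau)$. If $\mathcal I$ has a unique minimizer $\tau_\star$, then also
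\[
\frac{\mmse(m)}n\to\frac{\tau_\star-N_0}\beta\qquad\text{and}\qquad\frac1n\E\|\hat x-\bar s\|^2\to0.
\]
\end{cor}

Where $i$ is differentiable, $\Psi=2\,\dd i/\dd(1/\tau)$ is the limiting MSE per symbol on the AWGN channel \cite{GSV}. Stationarity of $\mathcal I$ is then the usual fixed-point equation $\tau=N_0+\beta\Psi(\tau)$. If this equation has several solutions, the mismatched detector attains the MSE of the one that minimizes $\mathcal I$, provided that it is unique. For bounded i.i.d.\ symbols, the convergence hypothesis is the law of large numbers, and we recover the formula of \cite{Tanaka,GV,RP,BKMMZ}.

\subsection{The Decoding Threshold of a Code}
Let $P$ be uniform on a codebook with $e^{nR+o(n)}$ words, and assume the convergence hypothesis of Corollary~\ref{cor:lim}. Then $i\le R$, and the following two cases arise.
\begin{itemize}
\item If $\mathcal I(\tau)>R$ for all $\tau>N_0$, then $i(N_0)=R$ by continuity, and $N_0$ is the unique minimizer. Hence $\E\|\hat x-s\|^2=o(n)$. If the squared minimum distance is of order $n$, rounding $\hat x$ to the nearest codeword has vanishing block error probability.
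\item If $\mathcal I(\tau)<R$ for some $\tau$, then $\lim I(s;y|H)/n<R$. By Fano's inequality, the block error probability of every decoder stays bounded away from zero.
\end{itemize}

\section{Conclusions}
For real i.i.d.\ Gaussian channels and peak-limited inputs, decoupling needs no structure in the input: the AWGN information curves of the codewords determine the MIMO mutual information. The same AWGN channels define a mismatched prior whose self-tuned MAP detector matches the posterior mean for almost all numbers of receive antennas. Both statements hold in finite dimensions, uniformly over the input distribution.

Several questions remain. Our proof of Lemma~\ref{lem:cmp} does not cover complex symbols on complex channels. The exponents are unlikely to be sharp. Finally, for a general code even evaluating $\rho_\tau$ may be intractable, and it is open for which codes the minimizer can be found efficiently.

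\appendices

\section{Proof of Lemma~\ref{lem:rho}}\label{app:rho}
A supremum of continuous functions is lower semicontinuous. The choice $r=x$ gives $\rho_\tau\ge0$, since $Z_\tau\le1$. If $d=\|x\|-\sqrt n>0$, the choice $r=x+ux/\|x\|$ gives $\rho_\tau(x)\ge[(u+d)^2-u^2]/(2\tau)$, which diverges as $u\to\infty$.

For $\pi$ with mean $x$, the Gibbs variational principle gives
\[
-\log Z_\tau(r)\le\KL(\pi\|P)+\frac{\Var(\pi)+\|r-x\|^2}{2\tau},
\]
with equality when $\pi$ is the AWGN posterior given $r$. The inequality proves \eqref{eq:var}. By definition, $\|r-x\|^2/(2\tau)+\rho_\tau(x)\ge-\log Z_\tau(r)$ for all $x$. The equality case and \eqref{eq:var} give the reverse inequality at $x=\mathsf F(r,\tau)$.

\section{Proof of Lemma~\ref{lem:cmp}}\label{app:cmp}
We use Gordon's theorem \cite{Gordon} in the form given in \cite{TOH}. Let $G\in\R^{k\times d}$, $g\in\R^d$, $h\in\R^k$, and $\zeta\in\R$ have independent standard Gaussian entries. For compact sets $\mathcal X\subset\R^d$ and $\mathcal U\subset\R^k$ and continuous $\psi$, the random variable
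\[
\min_{x\in\mathcal X}\max_{u\in\mathcal U}\big\{u^{\mathsf T}Gx+\zeta\|u\|\|x\|+\psi(x,u)\big\}
\]
stochastically dominates $\min_{x\in\mathcal X}\max_{u\in\mathcal U}\{\|x\|h^{\mathsf T}u+\|u\|g^{\mathsf T}x+\psi(x,u)\}$.

\emph{Step 1.} Let $a,b>0$, and let $\tilde f$ be a function on $\R^d$ that is infinite on $\{\|x\|<a\}$. We claim that
\begin{equation}\label{eq:gordon}
\E\sup_xe^{-b\|Gx\|-\tilde f(x)}\le\E\big[e^{-ab\|h\|}\big]\,W_{b^2}(\tilde f).
\end{equation}
The suprema do not change when they are restricted to a countable dense subset of the graph of $\tilde f$. By monotone convergence, we may thus assume that $\tilde f$ is finite only on a finite set $\mathcal X$. Take $\mathcal U=\{\|u\|=b\}$ and $\psi=\tilde f(x)+b^2\|x\|^2/2$. Gordon's theorem gives
\[
\E\max_xe^{-b\|Gx\|-\zeta b\|x\|-b^2\|x\|^2/2-\tilde f(x)}
\le\E\max_xe^{-b\|x\|\|h\|-bg^{\mathsf T}x-b^2\|x\|^2/2-\tilde f(x)}.
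\]
On the left, moving the expectation over $\zeta$ inside the maximum lowers the value and yields the left side of \eqref{eq:gordon}. On the right, use $\|x\|\ge a$ and the independence of $g$ and $h$. This proves \eqref{eq:gordon}.

\emph{Step 2.} By translation we may take $c=0$, and by monotone convergence we may take $\theta>0$. Let $S$ be the left side of the lemma, and set
\[
\kappa=N_0/\tau,\qquad b=\sqrt{k/\tau},\qquad a^2=1/\theta+t.
\]
We have $\|v-Ax\|^2/(2N_0)\ge b\|v-Ax\|-k\kappa/2$. The integral against $e^{-\theta\|v\|^2/2}$ is $(2\pi/\theta)^{k/2}$ times an expectation over $v\sim\N(0,I_k/\theta)$. For such $v$,
\[
v-Ax=G\tilde x,\qquad G=[\sqrt\theta\,v,\ \sqrt m\,A],\qquad\tilde x=(\theta^{-1/2},-x/\sqrt m).
\]
Here $G$ is standard Gaussian, and $\|\tilde x\|\ge a$ when $\|x\|^2\ge mt$. Put $\tilde f(\tilde x)=f(x)$ at these points and $\tilde f=\infty$ elsewhere. The constant first coordinate contributes a factor of one in \eqref{eq:W}, so $W_{b^2}(\tilde f)\le W_{b^2/m}(f)$. By \eqref{eq:gordon},
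\[
S\le(2\pi N_0)^{-k/2}e^{k\kappa/2}(2\pi/\theta)^{k/2}\,\E\big[e^{-ab\|h\|}\big]\,W_{k/(m\tau)}(f).
\]

\emph{Step 3.} Let $\xi=\tau/a^2=\theta\tau/(1+\theta t)$ and $c_k=\int_{\R^k}e^{-\|u\|}\dd u=k!\,\pi^{k/2}/\Gamma(k/2+1)$. Since $\|u\|^2/2\ge b\tau\|u\|-k\tau/2$,
\[
\E e^{-ab\|h\|}=(2\pi a^2)^{-k/2}\!\int e^{-b\|u\|-\|u\|^2/(2a^2)}\dd u
\le(2\pi a^2)^{-k/2}e^{k\xi/2}\big(b(1+\xi)\big)^{-k}c_k.
\]
Therefore
\[
S\le\frac{e^{k/2}\,k!}{(2k)^{k/2}\,\Gamma(k/2+1)}\,
\exp\Big\{\frac k2\big[D(\kappa)-\log(1+\theta t)-2\log(1+\xi)+\xi\big]\Big\}W_{k/(m\tau)}(f).
\]
The remainder $\mu(x)$ in Stirling's formula $\Gamma(x+1)=\sqrt{2\pi x}\,(x/e)^xe^{\mu(x)}$ is decreasing. The prefactor thus equals $\sqrt2\,e^{\mu(k)-\mu(k/2)}\le\sqrt2$. Finally, $\log(1+u)\ge u-u^2/2$ and $\theta\tau(1-\theta t)\le\xi\le\theta\tau$ give
\[
\log(1+\theta t)+2\log(1+\xi)-\xi\ge\theta t-\frac{\theta^2t^2}2+\xi-\xi^2\ge\theta(t+\tau)-\theta^2(t+\tau)^2.
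\]

\section{Proof of Lemma~\ref{lem:exist}}\label{app:exist}
\emph{Step 1: A posterior with small correlations.}
Let $\Sigma_j$ be the posterior covariance of $s$ given the first $j$ rows and their outputs. Let $h\sim\N(0,I_n/m)$ be the next row. The best affine update from the next output reduces the MSE by $\|\Sigma_jh\|^2/(h^{\mathsf T}\Sigma_jh+N_0)$. The Cauchy--Schwarz inequality and Gaussian fourth moments give
\[
\E_h\frac{\|\Sigma_jh\|^2}{h^{\mathsf T}\Sigma_jh+N_0}
\ge\frac{(\tr\Sigma_j^2/m)^2}{(\tr\Sigma_j^2\tr\Sigma_j+2\tr\Sigma_j^3)/m^2+N_0\tr\Sigma_j^2/m}
\ge\frac{\tr\Sigma_j^2}{3n+mN_0}.
\]
The total reduction over $m\le j<m+\ell$ is at most $n$. Hence some deterministic $j$ in this range satisfies $\E\tr\Sigma_j^2\le Cn^2/\ell\le Cn^{4/3}$.

Fix this $j$. Let $\Y$ consist of the first $j$ rows and their outputs, and write $x=\E[s|\Y]$, $\Sigma=\Sigma_j$, and $V=\tr\Sigma$. Each extra row carries at most $\frac12\log(1+\beta/N_0)$ nats, so
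\begin{equation}\label{eq:extra}
I(s;\Y)\le I(s;y|H)+C\ell.
\end{equation}
Given $s$, the variable $\|y\|^2-mN_0$ has mean $\|s\|^2$ and variance at most $Cn$. It is a function of $\Y$, so
\begin{equation}\label{eq:norm}
\E\Var(\|s\|^2\,|\,\Y)\le Cn.
\end{equation}

\emph{Step 2: Quantization.}
Partition $\R^n$ into cubes of side $n^{-1/2}$. Let $U$ record $\lfloor V\rfloor$ and the cube that contains $x$. Then $U$ is a function of $\Y$, and $\Ent(U)\le Cn\log n$. Let $\pi_U$ be the law of $s$ given $U$, and define
\[
x^\circ=\E[s|U],\qquad V^\circ=\Var(\pi_U),\qquad\tau^\circ=N_0+\lceil V^\circ\rceil/m\in\T.
\]
Since $x^\circ=\E[x|U]$ and the cubes are convex, $e=x-x^\circ$ satisfies $\|e\|\le1$. Also $V^\circ=\E[V+\|e\|^2\,|\,U]$, which proves \eqref{eq:ex2}. Both $V^\circ$ and $V+\|e\|^2$ lie in $[\lfloor V\rfloor,\lfloor V\rfloor+2]$.

Apply \eqref{eq:var} to $\pi_U$, and use the equality case of \eqref{eq:tangent} with $u=\lceil V^\circ\rceil/m$. This gives
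\begin{equation}\label{eq:Jup}
\E J(x^\circ,\tau^\circ)\le\frac{\E\|y-Hx^\circ\|^2}{2N_0}+I(s;U)+\frac m2\E\log\Big(1+\frac{V^\circ}{mN_0}\Big)+C.
\end{equation}

\emph{Step 3: Replicas.}
Let $q=\lceil n^{1/3}\rceil$. Given $\Y$, draw $s^1,\dots,s^q$ independently from the posterior. Let $\Delta\in\R^{n\times q}$ have columns $\Delta_a=s^a-x^\circ$. The chain rule, data processing, and conditional independence give
\begin{equation}\label{eq:rep1}
I(H;U,s^1,\dots,s^q)\le\Ent(U)+q\,I(s;\Y|U).
\end{equation}
The matrix $\Delta$ is a function of $(U,s^1,\dots,s^q)$. We apply the Donsker--Varadhan inequality conditionally on these variables, with test function $-\|H\Delta\|_F^2/(2N_0)$. The Gaussian integral is explicit, and we obtain
\begin{equation}\label{eq:rep2}
I(H;U,s^1,\dots,s^q)\ge-\frac{q\,\E\|H(s-x^\circ)\|^2}{2N_0}+\frac m2\E\log\det\Big(I_q+\frac{\Delta^{\mathsf T}\Delta}{mN_0}\Big).
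\end{equation}

We now show that $Q=\Delta^{\mathsf T}\Delta-V^\circ I_q$ is small. Its off-diagonal entries satisfy
\[
\E(\Delta_1^{\mathsf T}\Delta_2)^2=\E\|\Sigma+ee^{\mathsf T}\|_F^2\le Cn^{4/3}.
\]
Given $\Y$, the variable $\|\Delta_1\|^2=\|s^1\|^2-2(x^\circ)^{\mathsf T}s^1+\|x^\circ\|^2$ has mean $V+\|e\|^2$. Its variance is at most $2\Var(\|s\|^2|\Y)+8n\|\Sigma\|_F$. By \eqref{eq:norm} and Step~1, $\E(\|\Delta_1\|^2-V^\circ)^2\le Cn^{5/3}$. Hence $\E\|Q\|_F^2\le Cqn^{5/3}$. Moreover, $\E[\tr Q\,|\,U]=0$.

For $\omega=1/(mN_0)$ and $u,v\ge0$, Taylor's theorem gives
\[
\log(1+\omega u)\ge\log(1+\omega v)+\frac{\omega(u-v)}{1+\omega v}-\frac{\omega^2(u-v)^2}2.
\]
Take $v=V^\circ$ and sum over the eigenvalues $u$ of $\Delta^{\mathsf T}\Delta$. The linear term has mean zero, so the last term of \eqref{eq:rep2} is at least $\frac{qm}2\E\log(1+\omega V^\circ)-Cqn^{2/3}$. Combining this with \eqref{eq:rep1} and dividing by $q$ yields
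\begin{equation}\label{eq:rep3}
\frac m2\E\log\Big(1+\frac{V^\circ}{mN_0}\Big)\le I(s;\Y|U)+\frac{\E\|H(s-x^\circ)\|^2}{2N_0}+Cn^{2/3}\log n.
\end{equation}

\emph{Step 4: Conclusion.}
We have $w=(y-Hx^\circ)-H(s-x^\circ)$. Conditioning on $\Y$ in the cross term gives
\[
\E\|y-Hx^\circ\|^2+\E\|H(s-x^\circ)\|^2=mN_0+2\,\E\big[(y-Hx^\circ)^{\mathsf T}He\big]\le mN_0+C\sqrt n.
\]
Here we used $\|e\|\le1$, $\|x^\circ\|^2\le n$, and $\E\|H\|_{\mathrm{op}}^2\le C$. Insert \eqref{eq:rep3} into \eqref{eq:Jup}, and use $I(s;U)+I(s;\Y|U)=I(s;\Y)$. By \eqref{eq:extra},
\[
\E J(x^\circ,\tau^\circ)\le I(s;y|H)+\frac m2+Cn^{2/3}\log n.
\]
In view of \eqref{eq:com}, this is \eqref{eq:ex1}.

\section{Proof of Theorem~\ref{thm:det}}\label{app:det}
Split the rows into a first block $(y_0,H_0)$ of size $m-k$ and a second block $(y_1,H_1)$ of size $k$. Let $c=\E[s|y_0,H_0]$ and $\theta=2\gamma/k$. The second block of the channel and noise is independent of $(s,c)$, so
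\[
\E\|y_1-H_1c\|^2=k\sigma^2,\qquad\sigma^2=N_0+\mmse(m-k)/m.
\]
For $\tau\in\T$ and $t\ge0$, define
\[
X_{\tau,t}=L-\inf_{\|x-c\|^2\ge mt}J(x,\tau)-\frac\theta2\|y_1-H_1c\|^2+\frac k2\big[\theta(t+\tau)-\theta^2(t+\tau)^2\big].
\]
We claim that
\begin{equation}\label{eq:X}
\E e^{X_{\tau,t}}\le2.
\end{equation}

By \eqref{eq:com}, the expectation becomes a Lebesgue integral over $(y_0,y_1)$, averaged over independent $H_0$ and $H_1$. Fix $(y_0,H_0)$, and hence $c$. Apply Lemma~\ref{lem:cmp} to the second block with
\[
f(x)=\rho_\tau(x)+\frac{\|y_0-H_0x\|^2}{2N_0}.
\]
The terms in $\theta$ cancel those in $X_{\tau,t}$. What remains is $\sqrt2\,e^{kD(N_0/\tau)/2}W_{\lambda_1}(f)$, where $\lambda_1=k/(m\tau)$. By \eqref{eq:W},
\[
W_{\lambda_1}(f)=\E_g\sup_xe^{-\|y_0-H_0x\|^2/(2N_0)-f_g(x)},\qquad
f_g(x)=\rho_\tau(x)-\sqrt{\lambda_1}\,g^{\mathsf T}x+\frac{\lambda_1}2\|x\|^2.
\]
For fixed $g$, apply Lemma~\ref{lem:cmp} to the first block, with both $\theta$ and $t$ set to zero. This produces $\sqrt2\,e^{(m-k)D(N_0/\tau)/2}W_{\lambda_0}(f_g)$, where $\lambda_0=(m-k)/(m\tau)$. Independent Gaussian fields add, so
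\[
\E_gW_{\lambda_0}(f_g)=W_{\lambda_0+\lambda_1}(\rho_\tau)=W_{1/\tau}(\rho_\tau)=1.
\]
The two factors involving $D$ cancel the last term of $J$, which proves \eqref{eq:X}.

Let $t$ range over $\{0,1/m,\dots,4n/m\}$. By \eqref{eq:X} and Jensen's inequality, $\E\max_{\tau,t}X_{\tau,t}\le C\log n$. Since $\|\hat x-c\|^2\le4n$, we may evaluate at $\tau=\hat\tau$ and $t=\lfloor\|\hat x-c\|^2\rfloor/m$. As $k\theta/2=\gamma$ and $k\theta^2\le4n^{2/3}$, we obtain
\[
\gamma\,\E\Big[\frac{\|\hat x-c\|^2}m+\hat\tau-\sigma^2\Big]\le\E[J(\hat x,\hat\tau)-L]+Cn^{2/3}.
\]
By Definition~\ref{def:det} and Lemma~\ref{lem:exist},
\[
\E[J(\hat x,\hat\tau)-L]\le\gamma\,\E[\hat\tau-\tau^\circ]+Cn^{2/3}\log n.
\]
When we combine the two displays, $\hat\tau$ cancels. Multiplying by $m/\gamma$, and using \eqref{eq:ex2} and $\ell\le k$, gives
\[
\E\|\hat x-c\|^2\le\mmse(m-k)-\mmse(m+k)+Cn^{8/9}\log n.
\]
By orthogonality, $\E\|\bar s-c\|^2=\mmse(m-k)-\mmse(m)$. The theorem follows from $\|\hat x-\bar s\|^2\le2\|\hat x-c\|^2+2\|\bar s-c\|^2$.

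\section{Proof of Theorem~\ref{thm:mi}}\label{app:mi}
We write $I_P$ for $I(s;y|H)$ when the input law is $P$. Each direction is first proved with one curve common to all codewords. We then partition the input into $O(n)$ classes.

\subsection{Upper Bound}
Fix $\tau\ge N_0$ and set $\delta=1/(m\tau)$. Let $G(j,\lambda)$ be the mutual information between $s$ and the observations consisting of the first $j$ rows, their outputs, and $\sqrt\lambda\,s+z$. By the I-MMSE relation \cite{GSV}, $2\partial_\lambda G$ is the minimum MSE from these observations. It is continuous in $\lambda$ and lies in $[0,n]$. The Gaussian bound on the entropy of the next output, Jensen's inequality, and \eqref{eq:tangent} give
\begin{equation}\label{eq:inc}
G(j+1,\lambda)-G(j,\lambda)\le\frac12\log\Big(1+\frac{2\partial_\lambda G(j,\lambda)}{mN_0}\Big)
\le\delta\,\partial_\lambda G(j,\lambda)+\frac12D\Big(\frac{N_0}\tau\Big).
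\end{equation}
Let $\eta=n^{-1/2}$ and $\bar G(j,\lambda)=\eta^{-1}\int_0^\eta G(j,\lambda+u)\,\dd u$. Then $|\partial_\lambda^2\bar G|\le n/(2\eta)$. Averaging \eqref{eq:inc} and applying Taylor's theorem yields
\[
\bar G(j+1,\lambda)\le\bar G(j,\lambda+\delta)+\frac12D\Big(\frac{N_0}\tau\Big)+\frac{\delta^2n}{4\eta}.
\]
Iterate this $m$ times, from $(m,0)$ to $(0,1/\tau)$. We have $I_P\le\bar G(m,0)$ and $\bar G(0,1/\tau)\le G(0,1/\tau)+\eta n/2$. Thus, for every input law,
\begin{equation}\label{eq:up}
I_P\le I(s;s+\sqrt\tau z)+\frac m2D\Big(\frac{N_0}\tau\Big)+C\sqrt n.
\end{equation}

Since $i_a$ is nonincreasing and $i_a(N_0)\le2n/N_0$, the infimum in $\Phi_a$ can be restricted to $[N_0,C]$. Rounding $\tau$ up to the grid $N_0+m^{-1}\mathbb Z$ raises the objective by at most $C$. Hence there is a measurable map $\tau(a)\ge N_0$ with at most $Cn$ values such that
\[
i_a(\tau(a))+\frac m2D\Big(\frac{N_0}{\tau(a)}\Big)\le\Phi_a+C.
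\]
Conditioning on $\tau(s)$ lowers $I_P$ by at most $C\log n$. Apply \eqref{eq:up} to each conditional law $P'$, with its own value of $\tau$. The AWGN mutual information of $P'$ is at most $\int i_a(\tau)P'(\dd a)$, with $i_a$ still computed from $P$, because mutual information is the minimum of this average divergence over all output laws. Averaging over the classes gives $I_P\le\E\Phi_s+C\sqrt n$.

\subsection{Lower Bound}
\begin{lem}\label{lem:low}
Suppose that $\iota:\T\to\R$ satisfies $i_a(\tau)\ge\iota(\tau)$ for $P$-almost every $a$ and all $\tau\in\T$. Then the variable $\tau^\circ$ of Lemma~\ref{lem:exist} satisfies
\[
\E\Big[\iota(\tau^\circ)+\frac m2D\Big(\frac{N_0}{\tau^\circ}\Big)\Big]\le I_P+Cn^{5/6}\log n.
\]
\end{lem}
\begin{proof}
Let $\varepsilon=n^{-1/6}$ and $\alpha=1+\varepsilon$, and fix $\tau\in\T$. The AWGN output $s+\sqrt\tau z$ has density $(2\pi\tau)^{-n/2}Z_\tau$. By Lemma~\ref{lem:rho},
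\[
W_{\alpha/\tau}(\alpha\rho_\tau)=\alpha^{n/2}\,\E\,Z_\tau(s+\sqrt\tau z)^\varepsilon.
\]
Use \eqref{eq:com}, and then Lemma~\ref{lem:cmp} with $k=m$, $\theta=t=0$, $f=\alpha\rho_\tau$, and $(N_0/\alpha,\tau/\alpha)$ in place of $(N_0,\tau)$. This gives
\begin{equation}\label{eq:tilt}
\E e^{L-\alpha\min_xJ(x,\tau)}\le\sqrt2\,\alpha^{(n-m)/2}e^{-\varepsilon mD(N_0/\tau)/2}\,\E\,Z_\tau(s+\sqrt\tau z)^\varepsilon.
\end{equation}
For fixed $s$, write $-\log Z_\tau(s+\sqrt\tau z)=\|z\|^2/2+\psi(z)$, where
\[
\psi(z)=-\log\int e^{-z^{\mathsf T}(s-a)/\sqrt\tau-\|s-a\|^2/(2\tau)}P(\dd a).
\]
The function $\psi$ is $2\sqrt{n/\tau}$-Lipschitz and has mean $i_s(\tau)$. By the Cauchy--Schwarz inequality and Gaussian concentration,
\[
\E_zZ_\tau(s+\sqrt\tau z)^\varepsilon\le(1+2\varepsilon)^{-n/4}e^{-\varepsilon i_s(\tau)+4\varepsilon^2n/\tau}
\le e^{-\varepsilon n/2-\varepsilon\iota(\tau)+C\varepsilon^2n}.
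\]
Also $\alpha^{(n-m)/2}\le e^{\varepsilon(n-m)/2+C\varepsilon^2n}$. Therefore \eqref{eq:tilt} shows that
\[
Y_\tau=L-\alpha\min_xJ(x,\tau)+\varepsilon\Big[\frac m2+\iota(\tau)+\frac m2D\Big(\frac{N_0}\tau\Big)\Big]
\]
satisfies $\E e^{Y_\tau}\le\sqrt2\,e^{C\varepsilon^2n}$. Hence $\E Y_{\tau^\circ}\le\E\max_{\tau\in\T}Y_\tau\le Cn^{2/3}$. On the other hand, \eqref{eq:ex1} and \eqref{eq:com} give
\[
\E[\alpha J(x^\circ,\tau^\circ)-L]\le\varepsilon(I_P+m/2)+Cn^{2/3}\log n.
\]
Add the two bounds and divide by $\varepsilon$.
\end{proof}

Now partition the inputs according to $\nu=\lfloor\Phi_s\rfloor$, which takes at most $Cn$ values. Let $p_\nu>0$ be the probability of class $\nu$, and let $P_\nu$ be the conditional law. Since $P\ge p_\nu P_\nu$, the information curves computed from $P_\nu$ satisfy
\begin{equation}\label{eq:class}
i^{P_\nu}_a(\tau)\ge i^P_a(\tau)-\log(1/p_\nu).
\end{equation}
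Lemma~\ref{lem:low} thus applies to $P_\nu$ with $\iota(\tau)=\nu-\log(1/p_\nu)-\frac m2D(N_0/\tau)$. It gives
\[
I_{P_\nu}\ge\nu-\log(1/p_\nu)-Cn^{5/6}\log n.
\]
The chain rule yields $I_P\ge\sum_\nu p_\nu I_{P_\nu}$, and $\sum_\nu p_\nu\log(1/p_\nu)\le C\log n$. Hence $I_P\ge\E\Phi_s-Cn^{5/6}\log n$.

\section{Proof of Corollary~\ref{cor:lim}}\label{app:lim}
The curves $i_s$ are monotone and $i$ is continuous. The convergence of $i_s/n$ in probability is therefore uniform on compact subsets of $(0,\infty)$. Hence the bounded variables $\Phi_s/n$ converge in probability to $\min\mathcal I$, and Theorem~\ref{thm:mi} gives the first claim.

Suppose that $\tau_\star$ is unique. Choose $\delta_n\to0$ slowly enough that the set of $a$ with $i_a(\tau)\ge n(i(\tau)-\delta_n)$ for all $\tau\in\T$ has probability $p\to1$. Let $P'$ be $P$ conditioned on this set, and let $\mmse'$ refer to $P'$. Then $I_{P'}\le I_P/p$ and, for all $j$,
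\[
p\,\mmse'(j)\le\mmse(j)\le p\,\mmse'(j)+4n(1-p).
\]
As in \eqref{eq:class}, Lemma~\ref{lem:low} applies to $P'$ with $\iota=n(i-\delta_n)-\log(1/p)$. It gives $\E\,\mathcal I(\tau^\circ)\le\min\mathcal I+o(1)$. The variable $\tau^\circ$ stays in a compact subset of $(0,\infty)$, so uniqueness implies $\E\tau^\circ\to\tau_\star$. By \eqref{eq:ex2},
\[
\limsup\frac{\mmse(m+\ell)}m\le\tau_\star-N_0\le\liminf\frac{\mmse(m)}m.
\]
The systems with $m-k-\ell$ and $m+k$ receive antennas at the same SNR have the same limiting parameters, so these bounds apply to them as well. By monotonicity, both $\mmse(m-k)/m$ and $\mmse(m+k)/m$ converge to $\tau_\star-N_0$. This gives the limit of $\mmse(m)/n$, and Theorem~\ref{thm:det} gives $\E\|\hat x-\bar s\|^2=o(n)$.

\begin{thebibliography}{99}
\bibitem{JMS} C.~Jeon, A.~Maleki, and C.~Studer, ``Mismatched data detection in massive MU-MIMO,'' arXiv:2007.06491.
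\bibitem{Tanaka} T.~Tanaka, ``A statistical-mechanics approach to large-system analysis of CDMA multiuser detectors,'' \emph{IEEE Trans. Inf. Theory}, vol.~48, 2002.
\bibitem{GV} D.~Guo and S.~Verd\'u, ``Randomly spread CDMA: Asymptotics via statistical physics,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, 2005.
\bibitem{KM} S.~B. Korada and N.~Macris, ``Tight bounds on the capacity of binary input random CDMA systems,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, 2010.
\bibitem{RP} G.~Reeves and H.~D. Pfister, ``The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, 2019.
\bibitem{BKMMZ} J.~Barbier, F.~Krzakala, N.~Macris, L.~Miolane, and L.~Zdeborov\'a, ``Optimal errors and phase transitions in high-dimensional generalized linear models,'' \emph{Proc. Natl. Acad. Sci. USA}, vol.~116, 2019.
\bibitem{Reeves} G.~Reeves, ``Additivity of information in multilayer networks via additive Gaussian noise transforms,'' in \emph{Proc. Allerton Conf.}, 2017.
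\bibitem{CX} H.-B. Chen and J.~Xia, ``Free energy of multi-layer generalized linear models,'' \emph{Commun. Math. Phys.}, 2023.
\bibitem{LLMP} L.~Liu, C.~Liang, J.~Ma, and L.~Ping, ``Capacity optimality of AMP in coded systems,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, 2021.
\bibitem{Grib} R.~Gribonval, ``Should penalized least squares regression be interpreted as maximum a posteriori estimation?'' \emph{IEEE Trans. Signal Process.}, vol.~59, 2011.
\bibitem{AG} M.~Advani and S.~Ganguli, ``An equivalence between high dimensional Bayes optimal inference and M-estimation,'' arXiv:1609.07060.
\bibitem{CM} M.~Celentano and A.~Montanari, ``Fundamental barriers to high-dimensional regression with convex penalties,'' \emph{Ann. Statist.}, vol.~50, 2022.
\bibitem{TYR} B.~Tan, A.~Yang, and C.~Rush, ``Spectral dependence of convex regularization: Fundamental limits under right-rotationally invariant designs,'' arXiv:2608.07432.
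\bibitem{VDRGK} M.~Vilucchio, Y.~Dandi, M.~Pirio Rossignol, C.~Gerbelot, and F.~Krzakala, ``Asymptotics of non-convex generalized linear models in high-dimensions: A proof of the replica formula,'' arXiv:2502.20003.
\bibitem{CFLM} M.~Celentano, Z.~Fan, L.~Lin, and S.~Mei, ``Mean-field variational inference with the TAP free energy: Geometric and statistical properties in linear models,'' arXiv:2311.08442.
\bibitem{QS} J.~Qiu and S.~Sen, ``The TAP free energy for high-dimensional linear regression,'' \emph{Ann. Appl. Probab.}, vol.~33, 2023.
\bibitem{LY} J.~Liu and Z.~Yu, ``TAP accuracy below the fluctuation scale and universal posterior geometry in spherical linear models,'' arXiv:2609.20577.
\bibitem{Gordon} Y.~Gordon, ``On Milman's inequality and random subspaces which escape through a mesh in $\R^n$,'' in \emph{Geometric Aspects of Functional Analysis}, Springer, 1988.
\bibitem{Stojnic} M.~Stojnic, ``Generic and lifted probabilistic comparisons -- max replaces minmax,'' arXiv:1612.08506.
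\bibitem{Mourtada} J.~Mourtada, ``Universal coding, intrinsic volumes, and metric complexity,'' arXiv:2303.07279.
\bibitem{Subag} E.~Subag, ``Free energy landscapes in spherical spin glasses,'' \emph{Duke Math. J.}, vol.~173, 2024.
\bibitem{GSV} D.~Guo, S.~Shamai, and S.~Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, 2005.
\bibitem{TOH} C.~Thrampoulidis, S.~Oymak, and B.~Hassibi, ``Regularized linear regression: A precise analysis of the estimation error,'' in \emph{Proc. Conf. Learning Theory}, 2015.
\end{thebibliography}
\end{document}
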